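# RESOLUTION LIMITS OF LEAST SQUARES CHANGE-POINT DETECTION FOR RANDOM OBJECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares segmentation of random objects places all observations in one Hilbert space, using a kernel that is fixed in advance or computed from the unordered sample. We determine how long the true segments must be for this approach to locate every change, in the worst case over metric spaces. Consider $n$ independent observations whose adjacent segment laws have ball divergence at least a fixed $\beta\le 1/216$, and let the search admit all segments above a constant length. For the distance profile criterion, length of order $(n^2\log n/\beta)^{1/3}$ is necessary for every weight computed from the unordered sample and every penalty on the number of changes. The empirical rank weight attains this order. Over all positive semidefinite kernels computed from the unordered sample, the exact order is $(n/\beta)^{1/2}\log n$. It is attained by a new kernel on dyadic distance shells, which takes a lower bound on the segment length as input. A local scan that knows $\beta$ needs only order $\log n/\beta$.

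## 1 INTRODUCTION

Networks, distributions and covariance matrices are often compared only through their distances. A common way to segment a sequence of such objects is to embed it in a Hilbert space and minimize a penalized sum of squares by dynamic programming. One embedding must then serve every change in the sequence.

Existing guarantees measure the signal after the embedding. Arlot et al. (2019) prove an oracle inequality for kernel change-point detection. Garreau & Arlot (2018) prove consistency in terms of the jumps of the kernel mean, and suggest choosing the kernel to make these jumps large. Zou et al. (2014) weight a univariate criterion by the pooled empirical distribution and assume that the weighted signal stays bounded below. These results do not say how much signal the best embedding can retain.

In metric spaces, the difference between two laws can be measured using those two laws alone. One such measure is the ball divergence of Pan et al. (2018). Wang et al. (2018) use it for hierarchical change-point detection, and Dubey & Zheng (2026) study a related scan statistic based on distance profiles.

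The work closest to ours is the DPDCP procedure of Anonymous (2026). It integrates a least squares criterion for ball indicators against a weight $H$, and satisfies an oracle inequality in the random geometry that $H$ defines. We ask when this procedure recovers the changes, and how far a better weight, penalty or kernel could improve it. For minimal segment length $\ell$ and ball divergence $\beta$, the answers are as follows, up to constants.

| Procedure | Condition | Status |
|---|---|---|
| DPDCP with the best weight | $\beta\ell^3\gtrsim n^2\log n$ | necessary and sufficient |
| Least squares with the best kernel | $\beta\ell^2\gtrsim n\log^2 n$ | necessary and sufficient |
| Local scan | $\beta\ell\gtrsim\log n$ | sufficient |

Weights and kernels may depend arbitrarily on the unordered sample. Necessity is proved for $\ell\le n^{3/4}$, for $\beta$ below an explicit constant, and for a constant minimal length of fitted segments. It holds even when the number of changes is known. To our knowledge, these are the first such bounds that hold for all weights or all kernels. We borrow the term *resolution limit* from the analogous effect for network modularity (Fortunato & Barthélemy, 2007).

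## 2 METHODOLOGY

### 2.1 POOLED LEAST SQUARES CRITERIA

Let $X_1,\dots,X_n$ lie in a separable metric space $(\Omega,d)$, and let $B(w,t)$ denote a closed ball. A *pooled kernel* is a rule that assigns to the multiset $\{X_1,\dots,X_n\}$ a positive semidefinite kernel $k$ on the observed points. The rule may depend on $(\Omega,d)$, $n$, $\ell$ and $\beta$, and $k$ need not be bounded.

Choose features with $\langle Y_i,Y_j\rangle=k(X_i,X_j)$. A configuration $T=(t_1,\dots,t_K)$ with segments $J$ has cost

$$\mathcal L(T)=\sum_{J}\sum_{i\in J}\|Y_i-\bar Y_J\|^2. \tag{1}$$

All segments of length at least a fixed integer $\ell_{\min}\ge1$ are admissible.

A *pooled weight* assigns in the same way a finite measure $H$ on $\Omega\times[0,\infty)$. Its features are $Y_i(w,t)=\mathbb I\{X_i\in B(w,t)\}$ in $L^2(H)$, and $\mathcal L/n$ is then the DPDCP loss. Both weights of Anonymous (2026) are pooled. The first, **(H1)**, gives mass $n^{-2}$ to each sample ball $B_{mr}=B(X_m,d(X_m,X_r))$.

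### 2.2 THE CAPPED SHELL KERNEL

For each anchor $X_m$, define the midranks

$$R_m(i)=\frac{\#\{r:d(X_m,X_r)<d(X_m,X_i)\}+\#\{r:d(X_m,X_r)\le d(X_m,X_i)\}}{2n}.$$

Let $p=\lceil\log_2n\rceil$. For $1\le j\le p$, a *shell of level $j$* is a set $\{i:R_m(i)\in[a2^{-j},(a+1)2^{-j})\}$, with $a$ an integer, that has at most $4n2^{-j}$ elements. Define $n\times n$ matrices

$$G_j(i,i')=\frac1n\sum_{m=1}^n\mathbb I\{i,i'\text{ lie in the same level }j\text{ shell of }X_m\}.$$

The *capped shell kernel* has Gram matrix

$$G=\sum_{j=1}^pG_j(I+G_j/\lambda_j)^{-1},\qquad\lambda_j=4\ell\,2^{-j}. \tag{2}$$

This matrix is equivariant under permutations and has equal rows for equal observations, so it defines a pooled kernel. It takes $O(n^3\log n)$ operations to compute, and the dynamic program is unchanged.

Multiresolution matching goes back to Grauman & Darrell (2005), and regularized spectral normalization was used for change points by Harchaoui et al. (2008). Here the caps $\lambda_j$ decrease geometrically, so that all $p$ levels together obey the same order of noise bound as a single bounded kernel.

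## 3 THEORETICAL ANALYSIS

### 3.1 MODELS AND RESOLUTION

The ball divergence is

$$\mathrm{BD}(P,Q)=\int\big\{(P-Q)\big(B(w,d(w,r))\big)\big\}^2\,(P\otimes P+Q\otimes Q)(dw,dr). \tag{3}$$

**Assumption 1** *The observations are independent. There are deterministic boundaries $0=t_0^\star<\dots<t^\star_{K^\star+1}=n$, and $X_i$ has law $P_k$ on $(t_k^\star,t^\star_{k+1}]$. Every segment has length at least the integer $\ell$, and $\mathrm{BD}(P_{k-1},P_k)\ge\beta>0$ for all $k$.*

Let $\mathcal M_n(\ell,\beta)$ be the class of these models over all separable metric spaces. A configuration is *accurate* if it has $K^\star$ changes and $\max_k|t_k-t_k^\star|\le\ell/4$. A kernel or weight *resolves* the model if every minimizer of $\mathcal L$ among configurations with $K^\star$ changes is accurate.

**Remark 1** *Let $\mathrm{pen}$ be any function of $K$ and the data. If all minimizers of $\mathcal L+\mathrm{pen}$ are accurate, then the model is resolved. Our lower bounds therefore cover every such penalty, including slope heuristics. Requiring every minimizer to be accurate excludes the zero kernel with a lucky rule for ties.*

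### 3.2 LOWER BOUNDS FOR ALL WEIGHTS AND ALL KERNELS

**Theorem 1** *For every $\delta>0$ there is $c>0$ such that the following holds for all large $n$. Suppose that $\beta\le2/3$, $\ell\le n^{3/4}$ and*

$$\beta\ell^3\le c\,n^2\log n.$$

*Then for every pooled weight, some model in $\mathcal M_n(\ell,\beta)$ is resolved with probability at most $\delta$.*

**Remark 2** *For $\beta=2/3$ the hard model is perfectly separated: every distance within a segment is smaller than every distance to an adjacent segment. Each hard change is visible from a fraction of order $\ell/n$ of the anchors, at one of about $n/\ell$ radii, and the unordered sample does not reveal which radius. The oracle inequality of Anonymous (2026) holds on these models, so it cannot imply recovery in this range.*

**Theorem 2** *For every $\delta>0$ there is $c>0$ such that the following holds for all large $n$. Suppose that $\beta\le1/216$, $\ell\le n^{3/4}$ and*

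$$\beta\ell^2\le c\,n\log^2n.$$

*Then for every pooled kernel, some model in $\mathcal M_n(\ell,\beta)$ is resolved with probability at most $\delta$.*

**Remark 3** *The hard model has about $n/\ell$ changes in orthogonal directions. Each is a harmonic perturbation around a hidden radius, an idea taken from the use of the Hilbert matrix for triangular truncation (Kwapień & Pełczyński, 1970). Additional segments force the noise to be as large as the diameter of the embedding.*

*The spaces in both theorems are finite, and only the ordering of their distances matters. Replacing each nonzero distance $d$ by $1+sd$, with $s>0$ small, gives a perturbed regular simplex. The spaces may thus be taken to be subsets of Euclidean spaces, and hence of strong negative type.*

### 3.3 MATCHING UPPER BOUNDS

**Theorem 3** *There is an absolute constant $A_0$ with the following property. Let $K_{\max}\ge3n/\ell$, and suppose that*

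$$A_0\log n\le\mathrm{pen}(K)-\mathrm{pen}(K-1)\le A\log n,\qquad1\le K\le K_{\max}.$$

*There are $C_1,C_2$, depending only on $A$ and $\ell_{\min}$, such that under Assumption 1 the following statements hold with probability at least $1-C_2/n$, for every minimizer $\widehat T$ of $\mathcal L+\mathrm{pen}$ over $K\le K_{\max}$.*

*(a) Under **(H1)**, if $\beta\ell^3\ge C_1n^2\log n$, then $\widehat T$ is accurate and*
$$\max_k|\widehat t_k-t_k^\star|\le C_2\,\frac{n^2\log n}{\beta\ell^2}.$$

*(b) For the kernel (2), if $\beta\ell^2\ge C_1n\log^2n$, then $\widehat T$ is accurate and*
$$\max_k|\widehat t_k-t_k^\star|\le C_2\,\frac{n\log^2n}{\beta\ell}.$$

**Remark 4** *The DPDCP penalty $c_1\log\binom{n-1}{K}+c_2(K+1)$ qualifies for large $n$, with $K_{\max}=\lfloor n^{3/4}\rfloor$, a large constant $c_1$ and a constant $c_2\ge0$. Thus **(H1)** has optimal resolution among pooled weights, and (2) has optimal resolution among pooled kernels.*

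For comparison we record the guarantee for a standard moving window scan, in the style of Lee (1996). Write $\widehat P_J$ for the empirical law on an interval $J$.

**Proposition 1** *Let $h=\lceil C\log n/\beta\rceil$ for a large absolute constant $C$, and let Assumption 1 hold with $\ell\ge4h$. Flag $t\in[h,n-h]$ if $\mathrm{BD}(\widehat P_{(t-h,t]},\widehat P_{(t,t+h]})>\beta/16$, and group flagged points less than $2h$ apart. With probability $1-O(1/n)$ there are exactly $K^\star$ groups, and the $k$th lies within $h$ of $t_k^\star$.*

## 4 CONCLUSION

For a fixed small $\beta$, DPDCP can be guaranteed to locate order $(n/\log n)^{1/3}$ comparably spaced changes, and no pooled weight or penalty improves this order. The capped shell kernel raises it to $\sqrt n/\log n$, which no pooled kernel improves. A local scan handles order $n/\log n$ changes. In the worst case, using one pooled geometry for the whole sequence therefore has a polynomial cost.

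## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

## A TECHNICAL APPENDICES

### A.1 PROOFS

Throughout, $n$ is large. The constant $C$ may change between lines and depends only on $\ell_{\min}$. Splitting an interval $S$ into intervals $J$ lowers (1) by

$$\sum_J|J|\,\|\bar Y_J-\bar Y_S\|^2=\min_a\sum_J|J|\,\|\bar Y_J-a\|^2. \tag{4}$$

#### A.1.1 Random Models and the Cost of Merging

For Theorems 1 and 2 we may assume $\ell\ge\sqrt n$. Indeed, raising $\ell$ to $\lceil\sqrt n\rceil$ preserves the hypotheses, shrinks the class and relaxes accuracy.

Put $L=n/(14q)$ for Theorem 1 and $L=n/(18q)$ for Theorem 2, where $q$ is a power of two chosen so that $100\ell\le L\le200\ell$. Then $n^{1/4}/C\le q\le\sqrt n$.

Each construction has a random parameter $\theta$ and, given $\theta$, a list of segments, each with a probability and a law. Draw $n$ independent pairs consisting of a segment label and a value $Z_i$ from that segment's law. List the values by label, in uniformly random order within each label. Given $\theta$ and the segment lengths, the observations are independent with the prescribed laws.

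The marginal law of $Z_i$ will not depend on $\theta$. Hence $Z=(Z_1,\dots,Z_n)$ is independent of $\theta$, and it determines every pooled kernel.

Every expected segment length is at least $L$. With probability $1-o(1)$ the sample is *balanced*, meaning that all lengths are within 1% of their expectations. It suffices to bound the probability of resolving by $\delta/2$ in this experiment. Some $\theta$ and some balanced lengths then give a model with probability at most $\delta$.

A *block* consists of six consecutive segments, each of probability $L/n$, with laws $P^+,P^-,P^+,P^-,P^+,P^-$. For an accurate $T$, its *stretch* in a block is the union of the four fitted segments corresponding to segments 2 to 5. In a balanced sample, each of these has length in $[0.97L,1.03L]$.

For a block $B$, set $\rho_i^B=\pm1$ if $Z_i$ is placed in a $P^\pm$ segment of $B$, and $\rho_i^B=0$ otherwise.

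**Lemma 1** *Let $Z$ determine a set of $q$ blocks and vectors $Y_i$ attached to the $Z_i$, with $\|Y_i\|^2\le W$. Put $\widetilde Y_i=(Y_i,\sqrt W)$. Let $V_B$ be the largest increase in cost, over accurate $T$, from merging the stretch in $B$ into one segment. Set $V_B=0$ for unbalanced samples. Then the average $\bar V$ over the $q$ blocks satisfies*

$$\mathbb E[\bar V\mid Z]\le CW+\frac Cn\,\mathbb E\Big[\sum_B\Big\|\sum_i\mathbb E(\rho_i^B\mid Z,\theta)\,\widetilde Y_i\Big\|^2\,\Big|\,Z\Big].$$

**Proof.** Fix a block in a balanced sample. Let $a_\pm$ and $n_\pm$ be the mean and size of the class $\rho_i=\pm1$. Let $R$ be the maximum of $\|\sum_{i\in J}(Y_i-a_{\rho_i})\|$ over intervals $J$ of the block. Taking $a=a_+$ in (4) gives

$$V_B\le C\big(L\|a_+-a_-\|^2+R^2/L\big).$$

Given the classes and lengths, each class is in uniformly random order. For a class of size $N$, the centered partial sums $S_t$ satisfy $\mathbb E\|S_t\|^2\le tW$, and $S_t/(N-t)$ is a martingale. Apply Doob's inequality up to $t=\lceil N/2\rceil$, and again in reverse order. This gives $\mathbb ER^2\le CLW$.

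Next, $n_+(a_+-a_-)=\sum_i\rho_iY_i-(\sum_i\rho_i)a_-$, so $L\|a_+-a_-\|^2\le C\|\sum_i\rho_i\widetilde Y_i\|^2/L$. Given $(Z,\theta)$, the $\rho_i$ are independent, and the variance of this sum is at most $2W\sum_i\mathbb P(\rho_i\ne0\mid Z,\theta)$. These variances total at most $2Wn$ over the blocks. Since $qL\asymp n$, the claim follows. ∎

#### A.1.2 Proof of Theorem 1

Let $\chi(x)=(-1)^{\mathrm{Tr}\,x}$ be the canonical additive character of $\mathbb F_q$.

**Lemma 2** *For every Hilbert space valued function $f$ on $\mathbb F_q^2$,*

$$\sum_{\theta,b\in\mathbb F_q}\Big\|\sum_x\chi(\theta x^3)f(x,\theta x+b)\Big\|^2\le3q\sum_{x,y}\|f(x,y)\|^2.$$

**Proof.** Let $\hat f(x,a)=q^{-1/2}\sum_y\chi(ay)f(x,y)$. By Parseval's identity in $b$ and then in $\theta$, the left side equals

$$\sum_{a,\theta}\Big\|\sum_x\chi\big(\theta(x^3+ax)\big)\hat f(x,a)\Big\|^2=q\sum_{a,v}\Big\|\sum_{x:\,x^3+ax=v}\hat f(x,a)\Big\|^2.$$

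Each inner sum on the right has at most three terms. Cauchy–Schwarz and Parseval finish the proof. ∎

**The space.** Let $\Omega$ consist of a point $o$ and all tuples $z=(v,\xi,\gamma,\zeta,\omega)$. Here $v=(x,y)\in\mathbb F_q^2$ is the *site*, $\xi,\gamma,\zeta$ are bits, and $\omega\in\{1,\dots,n^3\}$ is a tag. Call $\gamma$ the *sheet*, and call $(-1)^\xi\chi(\theta x^3)$ the *color* of $z$ in direction $\theta$.

Fix a bijection $\iota:\mathbb F_q\to\{1,\dots,q\}$, and assign levels to pairs of distinct points as follows.

| Pair | Level |
|---|---|
| Different sheets, equal $\zeta$ | $0$ |
| Same sheet, equal $(v,\xi)$ | $1$ |
| Same sheet, distinct sites on a line of slope $\theta\in\mathbb F_q$, equal colors in direction $\theta$ | $2\iota(\theta)$ |
| As in the previous row, with different colors | $2\iota(\theta)+1$ |
| All other pairs, including those containing $o$ | $2q+2$ |

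The distance is $1+\text{level}/(2q+2)$. It lies in $[1,2]$, so the triangle inequality holds.

**The model.** Let $\theta$ be uniform on $\mathbb F_q$, and put $\epsilon^2=3\beta/2$. There is one block for each sheet and each line of slope $\theta$. Under $P^\pm$, the site is uniform on the line, $\zeta$ and $\omega$ are uniform, and the color in direction $\theta$ is $+1$ with probability $(1\pm\epsilon)/2$, all independently. Each block is followed by a segment with law $\delta_o$ and probability $L/n$. For every $\theta$, the marginal law gives mass $1/7$ to $o$ and is uniform elsewhere.

Two draws from $P^\pm$ have distinct sites and equal colors with probability at least $(1-1/q)/2$. The ball they define meets the block's support in exactly that color class. Thus $\mathrm{BD}(P^+,P^-)\ge(1-1/q)\epsilon^2\ge\beta$. Also $\mathrm{BD}(\delta_o,P^\pm)\ge1$.

With probability $1-o(1)$, the observations other than $o$ are distinct, and the frequency of $\zeta=1$ lies in $[1/4,3/4]$ on every interval of length at least $L$ within a block. We use both facts below.

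**Decomposing the weight.** For each sheet, consider the $H$-mass of balls centered on it that are neither singletons nor all of $\Omega$. Let $W$ be the larger of these two masses, and work on the other sheet, breaking ties arbitrarily. On our sheet, each nonconstant ball indicator has one of three forms.

1. It is $\mathbb I\{\zeta=0\}$ or $\mathbb I\{\zeta=1\}$. These balls are centered on the opposite sheet and have total mass $W$.
2. It comes from a ball of level $1,\dots,2q+1$ centered on our sheet. It is then a function of $(v,\xi)$ that depends on $\xi$ at no more than $q$ sites, all on one line through the center. These balls have total mass at most $W$.
3. It indicates a single point.

Let $h_i$ be the total mass of the third form at observation $i$. These indicators contribute $\sum_ih_i-\sum_J\bar h_J$ to the cost of a partition of a stretch. Let $Y_i$ collect the first two forms, with $Y_i=0$ off our sheet. Define $\widetilde Y_i$ and $V_B$ as in Lemma 1, with the bound $2W$ and the $q$ blocks of our sheet.

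**The true changes are cheap to remove.** Let $f(v)=\sum(-1)^{\xi_i}\widetilde Y_i$, summed over observations at site $v$ of our sheet. For each sheet, site and value of $\zeta$, form the sum of $(-1)^{\xi_i}$ over the matching observations, and let $D$ be the sum of the squares of these sums. Let $N$ be the largest number of observations at one site of one sheet. The description of the first two forms gives

$$\sum_v\|f(v)\|^2\le CW(D+qN^2).$$

We have $\mathbb ED\le n$, and a binomial tail bound gives $\mathbb EN^2\le C(n^2/q^4+\log^2n)$.

For an observation in block $B$, $\mathbb E(\rho_i^B\mid Z,\theta)=\epsilon(-1)^{\xi_i}\chi(\theta x_i^3)$. Lemmas 1 and 2 therefore yield, with the convention $0/0=0$,

$$\mathbb E[\bar V/W]\le C+\frac{C\epsilon^2}{n}\Big(n+\frac{n^2}{q^3}+q\log^2n\Big)\le C\Big(1+\frac{\beta\ell^3}{n^2}\Big). \tag{5}$$

**Regular blocks.** Put $\tau=1/(38\ell_{\min})$ and $g=\lfloor\log n/(8\log(25/\tau))\rfloor$. In a block, call the $\lceil\tau L\rceil$ observations with largest $h_i$ *high*, breaking ties by a fixed order on $\Omega$. Let $h^*$ be the smallest weight among them, and let $h^*+e$ be the weight of the top observation. Put $u_i=(h^*-h_i)_+$. Then $\sum_i(h_i-h^*)_+\le\tau Le$.

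Let $U_0$ be the sum of $u_i$ over segments 3 and 4, and call their common boundary the *center*. The block is *regular* if both of the following hold.

- **(R1)** Within $0.1L$ of the center there are $2g$ consecutive high observations with equal $\zeta$.
- **(R2)** The top observation is within $0.1L$ of the center. The interval $I$ of $\ell_{\min}$ positions that starts there and points away from the center satisfies $\sum_Iu_i\le4\ell_{\min}U_0/L$.

Condition on $Z$, $\theta$, balanced lengths and the classes $\rho_i^B$. The classes are then independently and uniformly ordered.

At least $\tau L/4$ high observations share both their class and their bit $\zeta$. Reveal the $\lfloor\tau L/8\rfloor$ positions of that class next to the center, one at a time. Each holds one of these observations with conditional probability at least $\tau/25$. Since $(\tau/25)^{2g}\ge n^{-1/4}$ and $L\ge\sqrt n$, disjoint windows of length $2g$ give (R1) with probability $1-o(1)$.

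The top observation is suitably placed with probability at least $1/31$. Given its position and the contents of the segments, $\mathbb E\sum_Iu_i\le2\ell_{\min}U_0/L$. By Markov's inequality, (R2) has probability at least $1/62$. Hence, with probability $1-o(1)$, at least $q/100$ blocks of our sheet are regular.

**The competitors.** Suppose that a regular block has $V_B\le Wg/10$, and let $T$ be accurate. Let $U\ge U_0$ be the sum of $u_i$ over its stretch. The four fitted segments satisfy

$$\sum_J\bar h_J\le4h^*+2\tau e-\frac{U}{1.03L}.$$

Merge the stretch, and split it again into four pieces in one of two ways.

First, make the run in (R1) into two segments of length $g$. The other two pieces have length at least $1.7L$, so $\sum_J\bar h_J\ge4h^*-U/(1.7L)$. By (4), the indicators of the first form gain at least $2gW/16$ from this split. The net decrease in cost from $T$ is

$$\Delta_1\ge\frac{Wg}8+\frac U{3L}-2\tau e-V_B.$$

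Second, isolate the interval $I$ in (R2) and halve one of the remaining pieces. The three long pieces have length at least $0.8L$, and $\bar h_I\ge h^*+e/\ell_{\min}-4U/L$. The net decrease is

$$\Delta_2\ge\frac e{\ell_{\min}}-2\tau e-\frac{6U}L-V_B.$$

By the choice of $\tau$,

$$18\Delta_1+\Delta_2\ge2Wg-19V_B\ge0.$$

So one competitor costs no more than $T$. Both have $K^\star$ changes, and both are inaccurate because they contain a very short segment. The model is therefore not resolved.

If $q/100$ blocks are regular and $\bar V\le Wg/1000$, such a block exists. By (5) and Markov's inequality, the probability of resolving is at most $C\beta\ell^3/(n^2\log n)+o(1)$. ∎

#### A.1.3 Proof of Theorem 2

Fix an integer $g\ge\ell_{\min}$, to be chosen in terms of $\delta$. Let $M=2^s$ be the largest power of two not exceeding $n^{1/(8g)}$.

**The space.** Let $\Gamma=\mathbb F_q\times\mathbb F_2^s$, and let $\mathrm{pr}:\mathbb F_q\to\mathbb F_2^s$ be $\mathbb F_2$-linear and onto. For $\alpha\in\mathbb F_q$, define $\pi_\alpha(x,y)=y+\mathrm{pr}(\alpha x)$, and number its values $1,\dots,M$. Under the uniform law on $\Gamma$, the $\pi_\alpha$ are uniform and pairwise independent. Each *cell* $\{\pi_\alpha=k\}$ has $q$ points.

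Let $\Omega=\Gamma\cup\{o\}\cup\{a_\alpha:\alpha\in\mathbb F_q\}$. Set $d(a_\alpha,z)=1+\pi_\alpha(z)/(M+1)$ for $z\in\Gamma$. All other pairs of distinct points are at distance 2.

**The blocks.** Put $b=\sum_{j=1}^{M/4}1/j$. Define $\nu(j)=1/(2bj)$ for $0<|j|\le M/4$, and $\nu(j)=0$ otherwise. Then $\sum\nu=0$ and $\sum|\nu|=1$. The sums $\sum_{j\le m}\sin(jt)/j$ are bounded uniformly in $m$ and $t$. By Parseval's identity, every finitely supported Hilbert space valued $F$ satisfies

$$\sum_{t\in\mathbb Z}\Big\|\sum_k\nu(k-t)F(k)\Big\|^2\le\frac C{b^2}\sum_k\|F(k)\|^2. \tag{6}$$

Draw $\theta=(\theta_\alpha)$ with independent uniform coordinates in $\{M/4+1,\dots,3M/4\}$, and condition on

$$\sum_\alpha|\nu(\pi_\alpha(z)-\theta_\alpha)|\le4q/M\quad\text{for all }z\in\Gamma. \tag{7}$$

Before conditioning, the summands lie in $[0,1]$ and have means at most $2/M$. By Chernoff's bound, (7) fails with probability at most $qM\exp\{-2q/(3M)\}\le1/2$.

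Put $\epsilon^2=216\beta$. The laws $P_\alpha^\pm$ of block $\alpha$ give mass $1/2$ to $a_\alpha$. They spread mass $\{|\nu(j)|\pm\epsilon\nu(j)\}/2$ uniformly over the cell $\pi_\alpha=\theta_\alpha+j$.

For large $M$, the terms of $b$ with $j\le\sqrt M$ sum to at least $b/3$, and so do the remaining terms. A ball centered at $a_\alpha$ through a cell with $0<|j|\le\sqrt M$ therefore has probabilities under $P^+_\alpha$ and $P^-_\alpha$ that differ by at least $\epsilon/6$. The corresponding pairs $(w,r)$ have mass at least $1/6$ in (3). Hence $\mathrm{BD}(P_\alpha^+,P_\alpha^-)\ge\epsilon^2/216=\beta$.

**The sequence.** The first segment is a *filler*. It is followed, for each $\alpha$, by nine segments of probability $L/n$: one with law $\delta_o$, the six of block $\alpha$, another with law $\delta_o$, and a *decoy*. The decoy is uniform on the $M+2$ points of $\{o,a_\alpha\}\cup(\{\alpha\}\times\mathbb F_2^s)$.

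By (7), the blocks give each $z\in\Gamma$ total probability at most $12L/(nM)$. The filler is supported on $\Gamma$ and raises each of these probabilities to exactly $12L/(nM)$. Its own probability is $(12-3)qL/n=1/2$, as required.

The marginal law is now independent of $\theta$ and constant on $\Gamma$. Every change outside a block involves $\delta_o$ and has divergence at least $1/4$.

**The true changes are cheap to remove.** With probability $1-o(1)$, the middle third of every decoy contains a run of $g$ copies of each of its $M+2$ points. Indeed, for balanced lengths the failure probability is at most

$$q(M+2)\exp\{-\lfloor L/(4g)\rfloor(M+2)^{-g}\}=o(1).$$

In particular, every point of $\Omega$ is observed with probability $1-o(1)$. Fix such a $Z$. Translate the feature map $\phi$ so that $\phi(o)=0$, which does not change (1). Let $W=\max_z\|\phi(z)\|^2$.

Let $N_z$ count the observations equal to $z$, and put $f(z)=N_z\,(\phi(z),\sqrt W)$ on $\Gamma$. Let $F_\alpha(k)$ be the sum of $f-\bar f$ over the cell $\pi_\alpha=k$, where $\bar f$ is the mean over $\Gamma$. Centered functions of different $\pi_\alpha$ are orthogonal, so Bessel's inequality gives

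$$\sum_{\alpha,k}\|F_\alpha(k)\|^2\le q\sum_z\|f(z)\|^2\le2qW\sum_{z\in\Gamma}N_z^2. \tag{8}$$

By Bayes' formula, for $Z_i\in\Gamma$,

$$\mathbb E(\rho_i^\alpha\mid Z,\theta)=\kappa\epsilon\,\frac Mq\,\nu(\pi_\alpha(Z_i)-\theta_\alpha)$$

with a deterministic $\kappa\le1/4$. For $Z_i\notin\Gamma$ this expectation is zero. Since $\sum\nu=0$, the inner sum in Lemma 1 equals $\kappa\epsilon(M/q)\sum_k\nu(k-\theta_\alpha)F_\alpha(k)$.

Removing the conditioning (7) from the average of its squared norm costs at most a factor of 2. By (6) and (8),

$$\mathbb E[\bar V\mid Z]\le CW+\frac{CW\epsilon^2M}{nqb^2}\sum_{z\in\Gamma}N_z^2.$$

We have $\mathbb E\sum_{z\in\Gamma}N_z^2\le n+n^2/(qM)\le2n^2/(qM)$ and $b\ge\log n/(Cg)$. Set $\bar V/W=0$ if $W=0$ or some point is unobserved. Then

$$\mathbb E[\bar V/W]\le C\Big(1+\frac{g^2\beta\ell^2}{n\log^2n}\Big). \tag{9}$$

**The competitor.** Suppose that the runs above exist and that $\bar V\le gW/4$. Let $T$ be accurate. Choose $z$ with $\|\phi(z)\|^2=W$, and a decoy containing $z$. The middle third of this decoy lies well inside one fitted segment $J$.

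One of $\phi(o)$ and $\phi(z)$ is at distance at least $\sqrt W/2$ from $\bar Y_J$. Isolate a run of $g$ copies of that point with two new boundaries. By (4), the cost falls by at least $gW/4$.

Now delete two interior boundaries of the stretch in a block with $V_B\le\bar V$. The cost rises by at most $gW/4$. The result is an inaccurate configuration with $K^\star$ changes that costs no more than $T$.

By (9), the probability of resolving is at most

$$\frac Cg+\frac{Cg\,\beta\ell^2}{n\log^2n}+o(1).$$

Choose $g$ large and then $c$ small. ∎

#### A.1.4 Proofs of Theorem 3 and Proposition 1

**Lemma 3** *Under Assumption 1, the following holds with probability $1-O(1/n)$. Let $J,J'$ be intervals inside equal or adjacent true segments, with laws $P,Q$, and let $s=\min(|J|,|J'|)$. Then*

$$\mathrm{BD}(\widehat P_J,\widehat P_{J'})\ge\mathrm{BD}(P,Q)/8-C\log n/s.$$

*If $P=Q$, then $\mathrm{BD}(\widehat P_J,\widehat P_{J'})\le C\log n/s$.*

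**Proof.** Condition on $X_m,X_r$ and apply Hoeffding's inequality to the other observations. A union bound gives $|(\widehat P_J-P)(B_{mr})|^2\le C\log n/|J|$ for all $m,r,J$. This proves the second claim.

Let $\psi(w,r)\in[0,1]$ be the integrand in (3), and let $\bar\psi$ be its mean under $P\otimes P$. We may assume $s\ge2$. Let $U$ be the average of $\psi(X_m,X_r)$ over distinct $m,r\in J$, and put $k=\lfloor|J|/2\rfloor$.

As in Hoeffding (1963), $U$ is an average of means of $k$ independent terms. Jensen's inequality and $e^{-\psi}\le1-\psi/2$ give $\mathbb Ee^{-kU}\le e^{-k\bar\psi/2}$. Thus $U\ge\bar\psi/2-4\log n/k$ except with probability $n^{-4}$. Take a union bound over $J$ and the two neighboring laws.

Finally, $\int\psi\,d\widehat P_J^{\otimes2}\ge U/2$, and likewise for $J'$. The first claim follows from the bound on sample balls and $(x+y)^2\ge x^2/2-y^2$. ∎

**Proof of Proposition 1.** By Lemma 3, every true change is flagged, and no point at distance at least $h$ from all true changes is flagged. Points flagged near the same change are less than $2h$ apart. Points flagged near different changes are more than $2h$ apart. ∎

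**Lemma 4** *Let $y_1,\dots,y_N$ lie in an orthogonal sum of $p$ Hilbert spaces. Suppose that their components satisfy $\|y_i^{(j)}\|\le1$ and*

$$\frac1N\sum_i\langle y_i^{(j)},f\rangle^2\le2^{2-j}\|f\|^2\quad\text{for all }f.$$

*Let $S$ be the sum of $s$ of the vectors $y_i-\bar y$, drawn without replacement. Then $\mathbb E\exp(c_0\|S\|^2/s)\le e^{8c_0p}$ for an absolute constant $c_0>0$.*

**Proof.** We first reduce to sampling with replacement, a reduction due to Hoeffding (1963). Draw with replacement until $s$ distinct indices appear. Given this set of indices, the sum of the first $s$ draws has mean equal to the sum over the set. By Jensen's inequality, we may therefore take $S=e_1+\dots+e_s$ with independent centered draws.

Let $f$ satisfy $\|f^{(j)}\|\le2$ for all $j$. Put $\Xi_j=\langle e_1^{(j)},f^{(j)}\rangle$ and $\Xi=\sum_j\Xi_j$. Then

$$|\Xi_j|\le2\|f^{(j)}\|\le4,\qquad\mathbb E\Xi_j^2\le2^{2-j}\|f^{(j)}\|^2.$$

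Hence $\|\Xi\|_{L^4}\le\sum_j2^{1-j/4}\|f^{(j)}\|\le C\|f\|$. Also

$$\mathbb P(|\Xi|>4k+1)\le\mathbb E\Big(\sum_{j>k}\Xi_j\Big)^2\le C2^{-k},$$

so $\mathbb Ee^{|\Xi|/10}\le C$. For $0\le a\le1/20$, Cauchy–Schwarz now gives, with an absolute constant $C'$,

$$\mathbb Ee^{a\Xi}\le1+a^2\,\mathbb E\,\Xi^2e^{a|\Xi|}\le\exp(C'a^2\|f\|^2). \tag{10}$$

Let $I$ be a uniformly random subset of $\{1,\dots,s\}$, and let $S_I=\sum_{i\in I}e_i$. Then $\|S\|^2\le4ps+4\,\mathbb E_I\langle S_I,S_{I^c}\rangle$. Apply Jensen's inequality in $I$, and then (10) with $f=S_{I^c}/s$ and $a=4c_0$. This gives

$$\Psi:=\mathbb Ee^{c_0\|S\|^2/s}\le e^{4c_0p}\,\mathbb Ee^{16C'c_0^2\|S_{I^c}\|^2/s}\le e^{4c_0p}\,\mathbb Ee^{16C'c_0^2\|S\|^2/s}.$$

The last step is conditional Jensen, since $S_I$ has mean zero. Choose $c_0\le1/80$ with $16C'c_0\le1/2$. Then $\Psi\le e^{4c_0p}\Psi^{1/2}$. Since $\Psi$ is finite, the claim follows. ∎

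**Proof of Theorem 3.** Let $a_k$ be the average feature on $(t_k^\star,t_{k+1}^\star]$. Put $\Delta_k=\|a_k-a_{k-1}\|$ and $\Delta=\min_k\Delta_k$.

*Noise.* The $j$th summand of (2) is bounded in the positive semidefinite order by both $G_j$ and $\lambda_jI$. Its diagonal is therefore at most 1. On any true segment, the second moment operator of its features has norm at most $\lambda_j/\ell=2^{2-j}$. Thus Lemma 4 applies. It also applies to **(H1)**, with a single nonzero component.

Given the multiset of observations in each true segment, the kernel is fixed and the orderings are uniform. Set $\eta=8p+3c_0^{-1}\log n$. By a union bound, with probability at least $1-1/n$,

$$\Big\|\sum_{i\in J}(Y_i-a_k)\Big\|^2\le\eta|J|\quad\text{for all }k\text{ and all intervals }J\subset(t_k^\star,t_{k+1}^\star]. \tag{11}$$

We also have $\Delta_k^2\le4p\le\eta$.

*Signal.* Let $\widehat P,\widehat Q$ be the empirical laws of two adjacent true segments. Both hypotheses of the theorem imply $\beta\ell\ge C_1\log n$, so Lemma 3 gives $\mathrm{BD}(\widehat P,\widehat Q)\ge\beta/16$.

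Under **(H1)**, retain only the balls $B_{mr}$ with $m,r$ in the same one of the two segments. This gives

$$\Delta^2\ge\frac{\beta\ell^2}{16n^2}. \tag{12}$$

For (2), every sample ball that omits an observation is a disjoint union of at most $p$ shells of its anchor. To see this, call a dyadic interval *mixed* if it contains midranks from both inside and outside the ball. Distinct midranks differ by at least $1/n$, so a mixed interval has level less than $p$.

The extreme midranks in a mixed interval differ by at least half the fraction of observations it contains. A mixed interval of level $j-1$ thus holds at most $4n2^{-j}$ observations, and both its children define shells. Start from $[0,1)$. Take the left child whenever it lies inside the ball, and descend into the mixed child if there is one. This uses at most one shell per level.

Put $\psi_m=\max_r\{(\widehat P-\widehat Q)(B_{mr})\}^2$. On one of the two segments, the average of $\psi_m$ is at least $\beta/32$. Hence some set $\mathcal A$ of exactly $\ell$ anchors satisfies $\sum_{m\in\mathcal A}\psi_m\ge\ell\beta/32$.

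Let $G_j^{\mathcal A}\preceq G_j$ be the contribution of these anchors. The bound on shell sizes gives $\|G_j^{\mathcal A}\|\le\lambda_j$. The map $G\mapsto G(I+G/\lambda)^{-1}=\lambda I-\lambda^2(\lambda I+G)^{-1}$ is operator monotone. So the $j$th summand of (2) dominates $G_j^{\mathcal A}/2$. By the shell decomposition and Cauchy–Schwarz,

$$\Delta_k^2\ge\frac1{2n}\sum_{m\in\mathcal A}\ \sum_{\text{shells }E\text{ of }X_m}\{(\widehat P-\widehat Q)(E)\}^2\ge\frac1{2np}\sum_{m\in\mathcal A}\psi_m\ge\frac{\beta\ell}{64np}. \tag{13}$$

*Segmentation.* The rest is a deterministic comparison argument of the kind used by Wang et al. (2020). Choose $A_0$ so that $A_0\log n\ge15\eta$, and put $\Lambda=A\log n$. By (12) and (13), a large $C_1$ makes $\ell\Delta^2\eta/\Lambda^2$ exceed any prescribed constant. Let $D_k=\lceil25\ell_{\min}\Lambda/\Delta_k^2\rceil$. Then $\ell_{\min}\le D_k\le\ell/8$ and $D_k\Delta_k^2\le C\Lambda$.

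First, compare $\widehat T$ with the true configuration through their common refinement. By (4) and (11), if $\widehat K>K^\star$ then $15\eta(\widehat K-K^\star)\le\eta(\widehat K+K^\star+1)$. Thus $\widehat K\le2K^\star$ in every case, and $\widehat K+3\le K_{\max}$.

Second, suppose that no fitted boundary lies within $2D_k$ of $t_k^\star$. Adding the boundaries $t_k^\star-D_k$, $t_k^\star$ and $t_k^\star+D_k$ lowers the cost by at least

$$\frac{D_k}2\Big(\Delta_k-2\sqrt{\eta/D_k}\Big)^2\ge\frac{D_k\Delta_k^2}8>3\Lambda.$$

This contradicts optimality. So every $t_k^\star$ has a fitted boundary within $2D_k$.

Third, cut $[0,n]$ into cells at the rounded midpoints of the true segments, and count $0$ and $n$ as boundaries. Suppose that the cell of some $t_k^\star$, with $0\le k\le K^\star+1$, contains $r\ge2$ fitted boundaries. Replace them by $t_k^\star$ alone. The penalty falls by at least $15(r-1)\eta$.

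To bound the increase in cost, refine $\widehat T$ by adding $t_k^\star$ and the ends of the cell. Apply (4) to each new segment, with $a=a_{k-1}$ on the left of $t_k^\star$ and $a=a_k$ on the right. There are at most $r+2$ pieces inside the cell, and each contributes at most $\eta$ by (11).

There are at most two pieces outside the cell. Such a piece either lies in one true segment, or extends at most $2D_{k\pm1}$ past $t^\star_{k\pm1}$ and has length at least $\ell/3$. In the first case it contributes at most $\eta$. In the second it contributes at most

$$\frac{24D_{k\pm1}^2\Delta_{k\pm1}^2}{\ell}+4\eta\le\frac{C\Lambda^2}{\ell\Delta^2}+4\eta\le5\eta.$$

The cost therefore rises by at most $(r+12)\eta<15(r-1)\eta$, which again contradicts optimality.

Each cell thus contains exactly one boundary. Hence $\widehat K=K^\star$ and $|\widehat t_k-t_k^\star|\le2D_k\le\ell/4$. Substituting (12) and (13) into $D_k\le C\Lambda/\Delta^2$ gives both error bounds. ∎

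### A.2 LIMITATIONS AND FUTURE WORK

The thresholds match up to constants, which we have not optimized, and we report no experiments. The hard spaces grow with $n$, so better resolution may be possible in fixed dimension. The lower bounds do not cover kernels that use the time order, or searches in which $\ell_{\min}$ grows with $n$. The capped shell kernel needs $\ell$ as an input, and we do not know whether its rate can be attained without it.
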